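# Wasserstein Soft Label Propagation in the Plane: Undecidability and Uncomputable Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein propagation extends "soft labels" from some vertices of a graph or hypergraph to the others by minimizing a convex transport energy. For histograms on the line, and for histograms on trees in any dimension, this is a finite computation. We prove that in the plane no algorithm can carry it out. There are a fixed weighted graph with eight vertices and a fixed finite set of bins with the following properties. Given rational histograms on these bins, it is undecidable whether the optimal value is at most a given rational number. Moreover, no algorithm approximates an optimal label at the single unlabelled vertex to within a fixed positive accuracy. We also construct one instance with no computable minimizer, and show that computing the optimal value to high precision is PSPACE-hard. The proofs identify the minimizers with stationary processes that are invariant under a prescribed local rewriting rule.

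## I. Introduction

In many semi-supervised learning problems the label of a vertex is a probability distribution. *Wasserstein propagation*, introduced by Solomon et al. [1], infers the missing distributions by optimal transport. Gao, Asoodeh, Huang and Evans [2] extended it to hypergraphs and studied the regularized problem

$$
\mathrm{OPT}=\min_{f:V\to\mathcal P_2(\mathbb R^d)}\ \frac1m\sum_{v\in V_0}W_2^2(\mu_v,f_v)+\gamma\sum_{(u,v)\in E}\lambda_{uv}W_2^2(f_u,f_v), \tag{1}
$$

where the $m$ vertices of $V_0\subset V$ carry known labels $\mu_v$. They proposed a message-passing algorithm, whose convergence guarantee is restricted to trees. For $d=1$ they solved (1) by quantile functions and proved that the solution is stable. They left open both the higher-dimensional theory and the efficiency of their algorithm. Behind these questions lies a more basic one: can the propagated labels be computed when $d\ge2$ and the graph has cycles?

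The closest earlier results concern barycenters, which correspond to star graphs. Finitely supported labels have a finitely supported barycenter, given by a linear program [3]. Altschuler and Boix-Adserà showed that it can be found exactly in polynomial time in fixed dimension [4], and that the problem is NP-hard when the dimension grows [5]. Graph-structured multi-marginal transport [6] is also a finite linear program, because it uses one joint coupling. In (1), by contrast, the couplings along a cycle need not come from a joint law; Lavenant [7] found the analogous obstruction for continuous domains. The uncomputability results for optimizers in [8] exploit discontinuous dependence on real-valued inputs. They apply to linear programming too, and do not concern explicitly listed rational data.

In this work we show that two cycles suffice to make (1) uncomputable for $d=2$. The graph, the weights and the bins can all be fixed, so that only finitely many rational masses vary. Comparing OPT with a rational number is then equivalent to the non-halting problem, and an optimal prediction cannot be approximated even to constant accuracy (Theorem 1). In particular, no iterative method has a computable stopping rule that guarantees this accuracy. Theorem 2 gives a single instance without a computable minimizer. Theorem 3 rules out an analogue of the high-precision algorithm of [4] unless P = PSPACE.

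The main ingredient is an exact correspondence between minimizers and stationary processes (Proposition 1). One cycle of the graph forces invariance under the shift, and the other forces invariance under a local rewriting rule. Several ideas are borrowed. Encoding a tape by a baker's map is due to Moore [9], and simulating a machine by symmetric rewriting is due to Post [10]. The use of strong pinning to produce symbolic dynamics follows the anti-integrable limit of Aubry and Abramovici [11]. Undecidability of marginal and energy problems for stationary fields on $\mathbb Z^2$ is studied in [12], [13]; our processes are indexed by $\mathbb Z$.

### A. Notation

A *rational histogram* is a probability measure with finitely many rational atoms and rational masses, given as a list. We write $X_\#\nu$ for a pushforward, $x=(x^{(1)},x^{(2)})$ for a point of $\mathbb R^2$, and $\|\cdot\|$ for the $L^2$ norm of a random vector. From optimal transport we use the gluing lemma, cyclical monotonicity of optimal plans, and the fact that $W_2$ is a geodesic metric [14].

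The shift on $A^{\mathbb Z}$ is $(\sigma\omega)_j=\omega_{j+1}$. For a stationary law $\nu$ and a word $w$, $\nu(w)$ is the probability of seeing $w$ at a fixed position. Two disjoint sets of integers are *inseparable* if no computable set contains one and misses the other. Inseparable computably enumerable (c.e.) sets exist [15].

## II. Label Propagation on a Graph with Two Cycles

Throughout, labels are rational histograms and weights are positive rationals. We first record what can be computed.

**Lemma 1.** *Problem (1) has a minimizer. Given a rational $\delta>0$, one can compute a labelling by rational histograms whose objective is at most $\mathrm{OPT}+\delta$. In particular, the relation $\mathrm{OPT}>r$ is c.e.*

*Proof.* Projection onto a closed ball containing the labels increases no term of (1), so a minimizer exists by compactness. Rounding it to a grid of mesh $h\le1$ changes the objective by at most $Ch$, with $C$ computable from the data. On that grid, (1) is a finite rational linear program. ∎

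Let $G_8$ consist of two 4-cycles, called *loops*, that share one vertex $o$, together with a pendant vertex $o'$ attached to $o$. The loop edges have weight $1$ and the pendant edge has weight $\lambda$. Every vertex except $o$ is labelled. An *optimal prediction* is the value $f_o$ of a minimizer.

Put $\kappa=1/(7\gamma)$ and $\kappa_o=\kappa\lambda/(\kappa+\lambda)$. Since $W_2$ is geodesic,

$$\min_{f_{o'}}\ \big[\kappa W_2^2(\mu_{o'},f_{o'})+\lambda W_2^2(f_{o'},f_o)\big]=\kappa_oW_2^2(\mu_{o'},f_o).$$

We may therefore delete $o'$ and set $\mu_o=\mu_{o'}$. Then $\mathrm{OPT}=\gamma\min\mathcal E$, where

$$
\mathcal E(f)=\sum_{v}\kappa_vW_2^2(\mu_v,f_v)+\sum_{\text{loop edges }(u,v)}W_2^2(f_u,f_v) \tag{2}
$$

and $\kappa_v=\kappa$ for $v\neq o$. The optimal predictions are unchanged. Any rationals $0<\kappa_o<\kappa$ arise in this way.

## III. Minimizers and Stationary Processes

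**Definition 1.** A *rewriting system* $(A,g,p)$ consists of an alphabet $A=\{1,\dots,N\}$ with $N\ge2$, a permutation $g$ of $A^2$, and a $g$-invariant rational probability $p$ on $A^2$ whose two marginals coincide. We denote this marginal by $p_1$.

Let $g$ act on $A^{\mathbb Z}$ through the coordinates $(\omega_0,\omega_1)$. An *extension* is a law on $A^{\mathbb Z}$ that is invariant under $\sigma$ and $g$ and has $(\omega_0,\omega_1)\sim p$. Two words are *equivalent* if one is obtained from the other by repeatedly applying $g$ to adjacent letters.

Thus a stationary law with pair law $p$ is an extension exactly when it gives equal probabilities to equivalent words.

### A. Construction of the Labels

Fix a rewriting system and set

$$t=10^4N^4,\qquad B=t^4,\qquad h_j=\frac{t^{j-2}+t^{2-j}}{t^2+t^{-2}},$$

$$\kappa=t+t^{-1}-2,\qquad \kappa_o=\kappa-2+2h_1,\qquad \theta=\frac{2-t^{-1}}{\kappa_o}.$$

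Then $t/2\le\kappa_o<\kappa$. Regard $A^2$ as a subset of $\mathbb R^2$. Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto the lines spanned by $(1,N)$ and $(N,-1)$. Each sends distinct points of $A^2$ to points at distance at least $1/(2N)$.

Number the vertices of each loop $0,\dots,4$, with $0$ and $4$ both denoting $o$. Each loop has a random index $i$, points $c_j(i)$ and diagonal matrices $H_j$:

| Loop | Index $i$ | $c_0$ | $c_1$ | $c_2$ | $c_3$ | $c_4$ | $H_j$ |
|---|---|---|---|---|---|---|---|
| shift | $b\sim p_1$ | $(0,b)$ | $(0,b)$ | $(b,b)$ | $(b,0)$ | $(b,0)$ | $\mathrm{diag}(t^{-j},t^j)$ |
| rewriting | $z\sim p$ | $z$ | $\Pi z$ | $\Pi z+\Pi^\perp gz$ | $\Pi^\perp gz$ | $gz$ | $h_jI$ |

In both loops $H_0=I$ and

$$H_{j-1}+H_{j+1}=(\kappa+2)H_j. \tag{3}$$

The *sites* of vertex $j\in\{1,2,3\}$ are the points $c_j(i)$. Its label is the law of

$$y_j(i)=c_j+\kappa^{-1}(2c_j-c_{j-1}-c_{j+1}). \tag{4}$$

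The sites of $o$ are the points of $A^2$. Its label is the law of $(1+\theta)z$ with $z\sim p$. All these data are rational. The weights and the possible atoms depend only on $(A,g)$, while $p$ determines the masses.

Every $c_j$ has norm at most $2N$. At a given vertex, different indices give sites at least $1/(2N)$ apart. Each atom is within $16N/t$ of its site.

### B. The Energy Identity

A *routing* assigns to each loop a random tuple $(i,x_0,\dots,x_4,z_0,z_4)$, with bounded $x_j\in\mathbb R^2$ and $z_0,z_4\in A^2$, such that:

1. The pairs $(x_0,z_0)$ and $(x_4,z_4)$ of both loops have one common law, whose second marginal is $p$.
2. On the shift loop, $i$ is the second letter of $z_0$ and the first letter of $z_4$. On the rewriting loop, $z_0=i$ and $z_4=gi$.

Let $(x,z)$ have the common law. The *cost* of the routing is

$$\kappa_o\mathbb E|x-(1+\theta)z|^2+\sum_{\text{loops}}\mathbb E J_i(x_0,\dots,x_4),$$

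where

$$J_i=\sum_{j=0}^3|x_{j+1}-x_j|^2+\kappa\sum_{j=1}^3|x_j-y_j(i)|^2 .$$

The laws of the $x_j$ form a labelling whose energy (2) is at most this cost. Define the rational number

$$r=(1-t^{-1}+\kappa_o\theta^2)\,\mathbb E_{z\sim p}|z|^2+\sum_{\text{loops}}\mathbb EJ_i(c_0,\dots,c_4).$$

**Lemma 2 (Energy Identity).** *On each loop put $\xi_j=H_j^{-1}(x_j-c_j)$ and*

$$\Delta=\sum_{j=0}^3\big|(H_jH_{j+1})^{1/2}(\xi_{j+1}-\xi_j)\big|^2 .$$

*Every routing has cost $r+\sum_{\text{loops}}\mathbb E\Delta$.*

*Proof.* This is a ground-state substitution. Write $u_j=x_j-c_j$. By (3),

$$\Delta=u_0\cdot H_1u_0+u_4\cdot H_3H_4^{-1}u_4+(\kappa+2)\sum_{j=1}^3|u_j|^2-2\sum_{j=0}^3u_j\cdot u_{j+1}.$$

By (4), the expansion of $J_i$ about $(c_0,\dots,c_4)$ has no terms linear in $u_1,u_2,u_3$. Hence $J_i(x_0,\dots,x_4)-J_i(c_0,\dots,c_4)-\Delta$ equals

$$\big[2(c_0-c_1)\cdot u_0+u_0\cdot(I-H_1)u_0\big]+\big[2(c_4-c_3)\cdot u_4+u_4\cdot(I-H_3H_4^{-1})u_4\big].$$

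The first bracket is a function of $(x_0,z_0)$ and the second is a function of $(x_4,z_4)$. In expectation we may evaluate both at $(x,z)$. With $\zeta=x-z$, the contributions are

$$\begin{aligned}
\text{shift loop:}\quad&(1-t^{-1})|z+\zeta|^2+(1-t)|\zeta|^2,\\
\text{rewriting loop:}\quad&2z\cdot\zeta+2(1-h_1)|\zeta|^2,\\
\text{label at }o:\quad&\kappa_o|\zeta-\theta z|^2 .
\end{aligned}$$

In their sum, the coefficient of $|\zeta|^2$ vanishes by the choice of $\kappa_o$, and that of $z\cdot\zeta$ vanishes by the choice of $\theta$. What remains is $(1-t^{-1}+\kappa_o\theta^2)|z|^2$. ∎

**Lemma 3 (Localization).** *Every minimizer $f$ of $\mathcal E$ is the labelling of a routing of cost $\mathcal E(f)$.*

*Proof.* All labels lie in the disc of radius $3N$ about the origin. So does every $f_v$, since otherwise projection onto the disc would strictly decrease a label term.

Fix an optimal plan for every term of (2). At a vertex $v$, glue the incident plans to obtain $x\sim f_v$, $y\sim\mu_v$, and $x_u\sim f_u$ for the neighbours $u$. Almost surely

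$$x=\frac{\kappa_vy+\sum_ux_u}{\kappa_v+\deg v},$$

since otherwise replacing $x$ by this mean would decrease the energy. Thus $|x-y|\le24N/\kappa_v\le48N/t$. It follows that $x$ is within $64N/t$ of a unique site $c(x)$, that $y$ is the atom attached to this site, and that $c(x)$ has the prescribed law.

To the four edges of the shift loop attach, in order, the projections onto the second, second, first and first coordinate axes. To those of the rewriting loop attach $\Pi,\Pi,\Pi^\perp,\Pi^\perp$. Consider an edge with projection $P$ and optimally coupled points $(x,x')$. By construction, $Pc(x)$ and $Pc(x')$ have the same law. The sites of one endpoint lie in the range of $P$, so

$$\big|x\cdot x'-Pc(x)\cdot Pc(x')\big|\le 320N^2/t. \tag{5}$$

We claim that $Pc(x)=Pc(x')$ almost surely. Their joint law is a finite matrix with equal row and column sums, so any positive off-diagonal entry lies on a directed cycle. If the claim fails, there are therefore distinct $s_1,\dots,s_k$, with $k\ge2$, and pairs $(x_l,x_l')$ in the support of the plan with $Pc(x_l)=s_l$ and $Pc(x'_l)=s_{l+1}$. Here indices are cyclic. By (5),

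$$\sum_l(x_l\cdot x'_{l-1}-x_l\cdot x'_l)\ge\frac12\sum_l|s_l-s_{l+1}|^2-\frac{640kN^2}{t}\ge\frac{k}{8N^2}-\frac{640kN^2}{t}>0 .$$

This contradicts cyclical monotonicity and proves the claim.

Now glue the four edge plans along each loop, and set $z_0=c(x_0)$ and $z_4=c(x_4)$. By the claim, and because $\Pi$ and $\Pi^\perp$ are injective on $A^2$, the three inner sites have a common index $i$ that satisfies condition 2. All plans used are optimal, so the cost is $\mathcal E(f)$. ∎

### C. Symbolic Representation

Encode a sequence by the point

$$X(\omega)=\Big(\sum_{j\ge0}B^{-j}\omega_{-j},\ \sum_{j\ge0}B^{-j}\omega_{1+j}\Big).$$

Comparing the first digit at which two sequences differ gives

$$|X(\omega)-X(\omega')|\ge B^{-M}\quad\text{if }\omega_j\ne\omega'_j\text{ for some }-M<j\le M. \tag{6}$$

**Proposition 1.** *Let $\delta=\min\mathcal E-r$. Then $\delta\ge0$, with equality if and only if an extension exists. In that case the optimal predictions are exactly the measures $X_\#\nu$ with $\nu$ an extension.*

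*In general, there is a stationary $\nu$ with pair law $p$ such that, for every $M$ and all equivalent words $w,w'$ of length $M$,*

$$|\nu(w)-\nu(w')|\le25N^MB^{2M+2}\delta. \tag{7}$$

*Proof.* Lemmas 2 and 3 give $\delta\ge0$.

Suppose $\nu$ is an extension and $\omega\sim\nu$. On both loops set $x_0=X(\omega)$, $z_0=(\omega_0,\omega_1)$ and $x_j=c_j+H_j(x_0-c_0)$. On the shift loop $x_4=X(\sigma\omega)$, and we take $z_4=(\omega_1,\omega_2)$. On the rewriting loop $x_4=X(g\omega)$, and we take $z_4=gz_0$. This is a routing with $\Delta=0$. Hence $\delta=0$ and $X_\#\nu$ is an optimal prediction.

Conversely, take any minimizer $f$ and its routing from Lemma 3. The diagonal entries of $H_jH_{j+1}$ are at least $t^{-7}$. By Lemma 2, on both loops

$$\|\xi_4-\xi_0\|\le2t^{7/2}\sqrt\delta\le\eta:=B\sqrt\delta .$$

Let $(\tilde x_n,\tilde z_n)_{n\in\mathbb Z}$ be the stationary Markov chain in which two consecutive states have the law of $((x_0,z_0),(x_4,z_4))$ on the shift loop. By condition 2, $\tilde z_n=(\omega_n,\omega_{n+1})$ for a stationary process $\omega$ with pair law $p$. Call its law $\nu$, and put $e_n=\tilde x_n-X(\sigma^n\omega)$. For the transition from time $0$ to time $1$,

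$$\xi_4-\xi_0=\big(Be_1^{(1)}-e_0^{(1)},\ B^{-1}e_1^{(2)}-e_0^{(2)}\big).$$

Stationarity gives $(B-1)\|e_0^{(1)}\|\le\eta$ and $(1-B^{-1})\|e_0^{(2)}\|\le\eta$. Therefore

$$W_2(f_o,X_\#\nu)\le\|e_0\|\le2\eta. \tag{8}$$

On the rewriting loop, $x_4-(x_0-z_0+gz_0)=\xi_4-\xi_0$. Also $(\tilde x_0-\tilde z_0+g\tilde z_0)-X(g\omega)=e_0$. Hence $W_2(f_o,X_\#g_\#\nu)\le3\eta$, and so

$$W_2(X_\#\nu,X_\#g_\#\nu)\le5\eta .$$

By (6) and Markov's inequality, the marginals of $\nu$ and $g_\#\nu$ on the window $(-M,M]$ are within $25\eta^2B^{2M}$ in total variation. This bounds $|\nu(w)-\nu(w')|$ for words that differ by one application of $g$. Equivalent words are joined by at most $N^M$ such steps, which proves (7).

If $\delta=0$, then $\nu$ is an extension by (7), and $f_o=X_\#\nu$ by (8). ∎

## IV. Turing Machines and Local Rewriting

We next make the existence of an extension depend on a computation. The difficulty is that $p$ must be written down exactly, whereas the statistics of the computation are unknown. We handle this by running machines on a random background and recording each outcome in the product of two signs. The pair law sees that product only at the start and at the end of a run.

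### A. The Rewriting System of a Machine

Let $T$ be a deterministic machine with a one-way infinite tape, states $Q$ and tape alphabet $\Gamma$. It moves left or right at every step. Its input is an infinite sequence $a$ over a finite alphabet $O$, and $\Gamma$ contains a copy $\bar a$ of each $a\in O$. It starts in state $q_0$ on the first cell of the tape $\triangleright\bar a_1\bar a_2\cdots$.

To *halt* means to reach a state $q_h\ne q_0$, which has no instructions. We may assume that a run from an initial configuration halts only on the first cell, with $\triangleright$ written there. A finite input word is *fatal* if $T$ halts on it without visiting any later cell. An infinite input is *safe* if it has no fatal prefix.

We use four kinds of letters:

- *data letters*, the elements of $O$;
- a *vacancy* $\square$;
- *work letters*, namely the elements of $\Gamma$ and $Q\times\Gamma$ and the symbols $\langle$, $\#$, $*$, $\rangle$;
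- *abbreviations* $[u]$, where $u$ is either $\bar a\rangle$ with $a\in O$, or a suffix of length at least two of one of the words

$$S=\langle\,\#*(q_0,\triangleright)\,\rangle,\qquad F=\langle\,\#*(q_h,\triangleright).$$

For a single work letter $c$ we set $[c]=c$. The *expansion* of a word is obtained by deleting its vacancies and writing out its abbreviations.

The alphabet $A$ is obtained by giving a sign $\pm$ to every occurrence of $\langle$ and of $*$, including those inside abbreviations. Let $N_0$ be one plus the number of unsigned non-data letters, so that $N_0\le N=|A|$.

Consider the following *moves*. Signs travel with their symbols.

- **(R1)** $cb\leftrightarrow bc$, for $c=\square$ or $c=[S]$, and any letter $b$.
- **(R2)** $[cu]\,\square\leftrightarrow c\,[u]$, for each abbreviation $[cu]$ with first letter $c$.
- **(R3)** $ca\leftrightarrow ac$, for $a\in O$ and any work letter $c$ other than $\rangle$.
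- **(R4)** $\rangle\,a\leftrightarrow a\,[\bar a\rangle]$, for $a\in O$.
- **(R5)** $(q,c)\,b\leftrightarrow c'\,(q',b)$ for an instruction $(q,c)\mapsto(q',c',\text{right})$, and $b\,(q,c)\leftrightarrow(q',b)\,c'$ for an instruction $(q,c)\mapsto(q',c',\text{left})$, where $b\in\Gamma$.

The moves generate an equivalence relation on $A^2$. Let $g$ be a permutation whose cycles are its classes. Two words are then equivalent exactly when they are joined by moves.

Let $p_O$ be a rational law on $O^2$ with equal marginals. Extend it to words of length one by taking the marginal, and give the empty word the value $1$. Define $p$ in two steps.

1. An unsigned word $w$ of length two has mass $N_0^{-2}p_O(w|_O)$, where $w|_O$ is its subword of data letters.
2. Its signs are independent and fair, except that in its expansion the two signs of a factor $S$ are equal, and those of a factor $F$ are opposite.

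The two marginals of $p$ agree. Every move preserves the data subword and the constraints on the signs. For (R1), this holds because no factor $S$ or $F$ can straddle an end of $S$. Hence $(A,g,p)$ is a rewriting system. It is computable in polynomial time from $(T,p_O)$, and $(A,g)$ depends only on $T$.

### B. Extensions and Safe Inputs

**Lemma 4.** *If some stationary law $\rho$ on $O^{\mathbb Z}$ has pair law $p_O$ and $(a_1,a_2,\dots)$ is $\rho$-almost surely safe, then an extension exists.*

*Proof.* At each position of $\mathbb Z$, choose independently and uniformly among the $N_0-1$ unsigned non-data letters and one empty slot. Fill the slots in order from an independent sample of $\rho$. An unsigned word $w$ then has probability $N_0^{-|w|}\rho(w|_O)$. This law is stationary and is preserved by every unsigned move. Almost surely every tail of the data sequence is safe, and we restrict to such sequences.

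To assign signs, expand the sequence and ignore its data letters. Call a word *balanced* if its brackets are correctly matched. An occurrence of $\langle$ *owns* a later letter other than $\langle$ if the word strictly between them is balanced. A letter has at most one owner. The *record* of an occurrence of $\langle$ is that bracket followed by the letters it owns.

If a record begins with $\langle\,\#\,*$, we call this $*$ the *partner* of the bracket. Such a bracket is *good* if both of the following hold:

- Its record is $\langle\,\#*C\,\rangle$, where $C$ is a word over $\Gamma\cup(Q\times\Gamma)$ with exactly one letter from $Q\times\Gamma$.
- The machine never reaches $q_h$ from the configuration $C$ followed by copies of all data letters to the right of this $\rangle$.

Give independent fair signs to all opening brackets and to all unpartnered stars. Give each partner the sign of its bracket if the bracket is good, and the opposite sign otherwise. The resulting law $\nu$ is stationary.

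Every move preserves partners and goodness:

- Moving a vacancy, or applying (R2), leaves the expansion unchanged.
- Moving $[S]$ displaces a balanced factor, which affects no other record or tape. The bracket of $S$ is good in both positions, since all data tails are safe.
- (R3) changes neither the records nor the data to the right of any closing bracket.
- (R4) transfers the first data letter beyond a closing bracket to the end of the corresponding record, just before that bracket. The represented configuration is unchanged.
- (R5) acts on two letters with the same owner, if they have one. In a record of the required form, it performs or undoes one step of $T$. Since $T$ is deterministic, this does not affect whether $q_h$ is reached.

In the last two cases the required form of a record is preserved in both directions. Each move therefore carries the conditional law of the signs before it to the conditional law after it. Hence $\nu$ is $g$-invariant.

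It remains to check the pair law. An opening bracket occurs only as a single letter or at the start of $[S]$ or $[F]$. Consequently, the expansion of two adjacent letters contains both a bracket and its partner only within a factor $S$ or $F$. The bracket of $S$ is always good and that of $F$ never is. All other signs in the two letters are independent and fair. The pair law is therefore $p$. ∎

The converse holds even for approximate extensions.

**Lemma 5.** *Let $L\ge1$ and $M\ge40NL^2$. Let $\nu$ be stationary with pair law $p$, and suppose $|\nu(w)-\nu(w')|\le\varepsilon N^{-M}$ for all equivalent words of length $M$. Then*

$$\nu\big\{(\omega_1\cdots\omega_L)|_O\text{ has a fatal prefix}\big\}\le\frac{16N}M+33N^2\varepsilon .$$

*Proof.* Let $s$ be the letter $[S]$ with both signs positive. Take $c\in\{s,\square\}$ and put $\alpha=p_1(c)\ge1/(2N)$. By construction $p(cc)=\alpha^2$.

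By (R1), occurrences of $c$ at two specified positions can be moved to the front of a word, and this operation is injective. Thus $\nu\{\omega_j=\omega_k=c\}\le\alpha^2+\varepsilon$ for $1\le j<k\le M$. The number of occurrences of $c$ in $\omega_1\cdots\omega_M$ therefore has variance at most $M\alpha+M^2\varepsilon$. By Chebyshev's inequality, outside an event of probability at most $16N/M+32N^2\varepsilon$, both $s$ and $\square$ occur at least $M/(4N)\ge10L^2$ times.

Let $w$ be a word with this property whose first $L$ letters have a fatal data prefix $a_1\cdots a_n$. Move one $s$ to the front. Expand it, and the original first $L$ letters, by (R2), bringing in vacancies as needed. This uses at most $4(L+1)$ vacancies and exposes at most $L+1$ closing brackets.

Next move $a_1,\dots,a_n$ in turn to the left of the leading bracket. Use (R3) and (R4), and expand each new abbreviation at once. This uses at most $L(L+1)$ further vacancies, so the total is at most $10L^2$. After moving the unused vacancies to the end, we have a word that begins with

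$$a_1\cdots a_n\,\langle\,\#*(q_0,\triangleright)\,\bar a_1\cdots\bar a_n\,\rangle .$$

Run the machine by (R5), and contract the resulting factor $F$ by (R2). We obtain the letter $[F]$ with equal signs, which has probability zero. Hence $\nu(w)\le\varepsilon N^{-M}$. Summing over $w$ proves the lemma. ∎

For an extension $\nu$, let $\rho_\nu$ be the law of the successive data letters at positions $1,2,\dots$, conditional on $\omega_1\in O$. This event has probability $1/N_0$. We use two classical facts: the first-return map to a set $Y$ preserves $\nu(\cdot\mid Y)$, and the mean return time is at most $1/\nu(Y)$ [16]. The first shows that $\rho_\nu$ is stationary, with the one-letter marginal of $p_O$. Lemma 5 with $\varepsilon=0$ and $M\to\infty$ shows that

$$\rho_\nu\text{-almost every input is safe.} \tag{9}$$

Finally, information about $\rho_\nu$ can be recovered from an approximate prediction.

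**Lemma 6 (Read-out).** *Put $\varepsilon_k=B^{-10kN}/(10N)$. Suppose we are given $\varphi:O^k\to\{0,1\}$ and a rational histogram $\hat f$ such that $W_2(\hat f,X_\#\nu)\le\varepsilon_k$ for some extension $\nu$. Then we can compute a bit that equals $i$ whenever $\rho_\nu\{\varphi(a_1,\dots,a_k)=i\}\ge0.9$.*

*Proof.* Let $R=10kN$. Let $U$ be the event that $\omega_1\in O$, that $\omega_1\cdots\omega_R$ contains at least $k$ data letters, and that $\varphi=1$ on the first $k$ of them. Conditional on $\omega_1\in O$, the position of the $k$th data letter has mean at most $kN$. It therefore exceeds $R$ with probability at most $0.1$. Hence $N_0\nu(U)\ge0.8$ if the hypothesis holds with $i=1$, and $N_0\nu(U)\le0.1$ if it holds with $i=0$.

The function $\psi=\max\{0,1-B^R\operatorname{dist}(\cdot,X(U))\}$ is computable and $B^R$-Lipschitz. By (6), $\psi\circ X=\mathbf 1_U$. Thus $N_0\int\psi\,d\hat f$ is within $0.1$ of $N_0\nu(U)$. Compute it to within $0.1$ and compare the result with $0.45$. ∎

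## V. Uncomputability of Wasserstein Propagation

We can now prove the main result.

**Theorem 1 (Uncomputability on Fixed Bins).** *There are rationals $\gamma,\lambda,\varepsilon_0>0$ and a finite set of bins in $\mathbb Q^2$ with the following properties. Consider (1) on $G_8$, where the input consists of seven rational histograms on these bins.*

*(i) Deciding whether OPT is at most a given rational is $\Pi^0_1$-complete, that is, equivalent to the non-halting problem.*

*(ii) No algorithm returns, for every input, a rational histogram within $W_2$-distance $\varepsilon_0$ of some optimal prediction.*

*(iii) No algorithm returns, for every input, a rational $\delta'>0$ such that every labelling with objective at most $\mathrm{OPT}+\delta'$ has $f_o$ within $\varepsilon_0$ of an optimal prediction.*

*Proof.* Choose c.e. sets $K_0,K_1\subset\{2,3,\dots\}$ as follows. Their even parts both equal $\{2e:\text{machine }e\text{ halts on empty input}\}$. Their odd parts are disjoint and inseparable.

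Let $O=\{0,1,2\}\times\{0,1\}$ and write $a_j=(a_j',a_j'')$. Put $\varphi(a)=a_1''+a_3''\bmod2$. For $n\ge2$ define

$$\tau_n=\frac1{50n^4},\qquad\Lambda_n(a)=\frac1{100n^4}\sum_{j=1}^{100n^4}\Big(\mathbf 1_{a'_j=2}-\frac2n\mathbf 1_{a'_j=1}+\frac1{n^2}\Big).$$

Let $T$ halt exactly when, for some $n\ge2$,

$$\Lambda_n(a)<-\tau_n\qquad\text{or}\qquad\big(\Lambda_n(a)<10\tau_n\ \text{ and }\ n\in K_{\varphi(a)}\big).$$

This single machine fixes $(A,g)$, and hence the weights and the bins.

For $n\ge2$ and $i\in\{0,1\}$, define a stationary law $\rho_{n,i}$ with independent tracks. The first track is a uniform random shift of the $n^2$-periodic sequence that equals $1$ at $j\equiv0\pmod n$, equals $2$ at $j\equiv1\pmod{n^2}$, and is $0$ elsewhere. On the second track, $a_1''$ and $a_2''$ are independent fair bits, and $a''_{j+2}=a''_j+i\bmod 2$. The pair law of $\rho_{n,i}$ is rational and does not depend on $i$. Use it as $p_O$, and call the resulting labels instance $n$.

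Under $\rho_{n,i}$ we have $\varphi=i$. In any window, the counts of $1$ and $2$ on the first track differ from their means by less than one. Therefore

$$\big|\Lambda_l-(1/n-1/l)^2\big|\le\tau_l\qquad\text{for all }l\ge2 .$$

For $l\ne n$ we have $(1/n-1/l)^2\ge1/(4l^4)>11\tau_l$. So $\rho_{n,i}$ is almost surely safe whenever $n\notin K_i$. By Lemma 4, instance $n$ has an extension if $n\notin K_0\cap K_1$.

Conversely, let $\nu$ be any extension for instance $n$. Under $\rho_\nu$, the letters $1$ and $2$ on the first track have probabilities $1/n$ and $1/n^2$, so $\mathbb E\Lambda_n=0$. By (9), $\Lambda_n+\tau_n\ge0$ almost surely. Markov's inequality gives $\rho_\nu\{\Lambda_n\ge10\tau_n\}\le1/11$. Using (9) again,

$$\rho_\nu\{n\notin K_{\varphi(a)}\}\ge10/11. \tag{10}$$

Thus an extension exists if and only if $n\notin K_0\cap K_1$.

By Proposition 1, instance $2e$ has $\mathrm{OPT}\le\gamma r$ exactly when machine $e$ does not halt. Together with Lemma 1, this proves (i).

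For (ii), take $\varepsilon_0=\varepsilon_3$. When $n$ is odd an extension exists, so every optimal prediction is $X_\#\nu$ for an extension $\nu$. By (10) and Lemma 6, an algorithm as in (ii) would compute, for every odd $n\ge3$, a bit that equals $1$ on $K_0$ and $0$ on $K_1$. This contradicts inseparability.

An algorithm as in (iii), followed by Lemma 1, would give one as in (ii). ∎

Part (ii) accepts an approximation to *any* optimal prediction, so it is not an artifact of a rule for selecting among minimizers. Part (iii) contrasts with the one-dimensional theory of [2], where the energy is a positive definite quadratic function of the quantile functions.

The obstruction also occurs within a single instance.

**Theorem 2.** *There is an instance of (1) on $G_8$, with rational weights and rational planar histograms, for which no algorithm returns, given $k$, a rational histogram within $2^{-k}$ of some optimal prediction. In particular, none of its minimizers is computable.*

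*Proof.* Let $K_0,K_1$ be inseparable c.e. sets of positive integers, and let $O=\{0,1\}$. Let $\varphi_e(a)$ be the parity of the integer nearest to

$$10^e\,\Big|\,10^{-e-1}\sum_{j=1}^{10^{e+1}}a_j-\tfrac14\Big|, \tag{11}$$

with ties rounded down. Let $T$ halt exactly when $e\in K_{\varphi_e(a)}$ for some $e$. Take $p_O(00)=1/2$ and $p_O(01)=p_O(10)=1/4$.

Put $\beta_e=\mathbf 1_{e\in K_0}$, so that $e\notin K_{\beta_e}$. Let $s=\sum_e\beta_e10^{-e}\le1/9$. Choose $\alpha=1/4\pm s$ with a fair sign, choose $u$ uniformly from $[0,1]$ independently, and set

$$a_j=\lfloor(j+1)\alpha+u\rfloor-\lfloor j\alpha+u\rfloor .$$

This process is stationary. Its pair law is $p_O$, because $0<\alpha<1/2$ and $\mathbb E\alpha=1/4$. The sum in (11) telescopes, so (11) is within $1/10$ of $10^es$. That number is within $1/9$ of an integer with last digit $\beta_e$. Hence $\varphi_e(a)=\beta_e$ for all $e$, and the process is safe.

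By Lemma 4 and Proposition 1, every optimal prediction comes from an extension $\nu$. By (9), $\rho_\nu$-almost surely $\varphi_e=1$ for $e\in K_0$ and $\varphi_e=0$ for $e\in K_1$. An approximation algorithm, combined with Lemma 6, would therefore separate $K_0$ from $K_1$. ∎

The optimal value is a computable real number by Lemma 1, but it is hard to compute accurately.

**Theorem 3.** *Given rational weights and rational planar histograms on $G_8$, and $k$ in unary, it is PSPACE-hard to approximate OPT to within $2^{-k}$.*

*Proof.* Fix a language in PSPACE, and let $O$ have one letter. From a string $y$, construct in polynomial time a machine $T$ that treats its input as blank and halts exactly when $y$ is in the language. We can arrange that it uses at most $n=\mathrm{poly}(|y|)$ cells. The associated instance, and the number $r$, are computable in polynomial time.

If $T$ does not halt, then $\mathrm{OPT}=\gamma r$ by Lemma 4 and Proposition 1.

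Suppose $T$ halts. Take $\nu$ as in (7), and put $L=2nN$ and $M=40NL^2$. The expected number of data letters among $\omega_1,\dots,\omega_L$ is at least $2n$. So at least $n$ of them occur with probability at least $n/L=1/(2N)$, and they then have a fatal prefix. Lemma 5 with $\varepsilon=25N^{2M}B^{2M+2}\delta$ gives

$$\frac1{2N}\le\frac1{4N}+825\,(NB)^{2M+2}\,\delta .$$

Thus $\mathrm{OPT}-\gamma r=\gamma\delta\ge2^{-\mathrm{poly}(|y|)}$. Polynomially many bits of OPT distinguish the two cases. ∎

*Remark 1.* The three theorems carry over to the other standard formulations.

- **Every $d\ge2$.** Projection onto the plane of the labels shows that all minimizers are supported in that plane.
- **The unweighted Dirichlet problem of [1].** Regard each label term of (2) as an edge to a boundary vertex. Replace an edge of weight $a/b$, written with $b\ge2$, by $a$ disjoint paths of length $b$. Minimizing over their inner vertices recovers the original term.
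- **The hypergraph problem of [2], on $k$-uniform hypergraphs.** There a hyperedge $E$ costs $\min_\pi k^{-1}\sum_{v\in E}W_2^2(f_v,\pi)$. Replace the pendant edge of $G_8$ by paths as above, and add $k-2$ new unlabelled vertices to each edge $(u,v)$. Minimizing over them leaves $W_2^2(f_u,f_v)/(2k)$, so it suffices to rescale $\gamma$.

## VI. An Explicit Example

Finite support is lost already for very small labels. Take $A=\{1,2\}$, let $p$ be uniform, and let $g(a,b)=(a,3-b)$. Each of the seven labels then has two or four atoms, with equal masses.

An extension must be invariant under flipping any single coordinate, so the only extension is the fair Bernoulli law. By Proposition 1, the optimal prediction is unique. It is the law of

$$\Big(\sum_{j\ge0}B^{-j}\omega_{-j},\ \sum_{j\ge0}B^{-j}\omega_{1+j}\Big),\qquad \omega_j\text{ independent and uniform on }\{1,2\}.$$

This is a product of two Cantor measures. It has no atoms, and its support has Hausdorff dimension $2\log2/\log B$. Thus the existence of finitely supported barycenters [3] has no counterpart for general graphs.

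## VII. Conclusion

We have shown that Wasserstein propagation of planar histograms can simulate arbitrary computation on one graph with eight vertices. Exact comparison of its value is undecidable, its predictions are uncomputable, and no computable error bound converts near-optimality into proximity to a minimizer.

These are worst-case statements. The instances are finely tuned, the constant $\varepsilon_0$ is extremely small, and labellings with nearly optimal energy remain computable. They show that a general guarantee for a higher-dimensional propagation algorithm must concern the objective value, change the energy, or restrict the graph or the labels. We leave open (i) whether exact comparison is decidable on graphs with a single cycle, and (ii) whether generic histograms admit finitely supported minimizers.
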